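# The Price of Universal Sensor Selection for Gaussian Event Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $p$ out of $n$ sensors are used to decide between two Gaussian hypotheses, the best selection depends on the false alarm rate. We ask how many sensors one fixed set needs in order to retain, at every operating point, a fraction $1-\varepsilon$ of the error exponents of the best $p$ sensors for that point. We allow arbitrary means and assume that the two covariance matrices are within a factor $\kappa>1$ of each other. For fixed $\kappa$ and $\varepsilon\to0$, the worst-case answer is $(1+o(1))\,p\log(1/\varepsilon)/\lambda(\kappa)$, where $\lambda(\kappa)$ is an explicit ratio of elliptic integrals. Uniformly in $\kappa\ge2$ and $\varepsilon\le1/2$, it is $\Theta(p\log\kappa\log(1/\varepsilon))$. The lower bound comes from explicit networks with a high signal-to-noise ratio, and it applies to every selection criterion and every algorithm. The upper bound is an existence result, proved with Brouwer's fixed point theorem. Matching the Neyman-Pearson envelope exactly can require all $n$ sensors, even when $p=1$ and $\kappa$ is arbitrarily close to one.

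**Keywords:** sensor selection, event detection, Chernoff distance, Neyman-Pearson envelope, lower bounds, Zolotarev numbers

## I. Introduction

A sensor network that must save power keeps only some of its sensors active. The active set may be fixed at deployment, while the acceptable false alarm rate is chosen later or differs between users. One would then like a single set that performs well along the entire receiver operating characteristic (ROC).

**Problem statement.** Bajović, Sinopoli and Xavier [1] study the selection of $p$ out of $n$ sensors for testing two Gaussian hypotheses with different means and covariances. They select by maximizing the Kullback-Leibler (KL) or the Chernoff distance. Their benchmark is the Neyman-Pearson envelope, the pointwise maximum of the ROC curves of all selections. They note that different parts of the envelope come from different selections. In their simulations, however, the KL and Chernoff selections stay close to all of it.

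We determine how far this observation can be turned into a guarantee. We allow any criterion, unlimited computation and extra sensors, and we ask: *How large must one fixed set be to keep up with the best $p$ sensors at every operating point?*

**Contributions.** Call a set $\varepsilon$-universal if it loses at most a fraction $\varepsilon$ of the error exponents at every operating point. Let $q(p,\kappa,\varepsilon)$ be the size that such a set needs in the worst case, over networks whose two covariances are within a factor $\kappa$. Our main result is that, for fixed $\kappa>1$ and $\varepsilon\to0$,
$$
\frac{q(p,\kappa,\varepsilon)}{p}=\frac{\log(1/\varepsilon)}{\lambda(\kappa)}+O\big(\log\log(1/\varepsilon)\big),
$$
with $\lambda(\kappa)$ given in (5). The bounds behind this formula are explicit and do not involve $n$. For example, if $\kappa=4$, some set of at most $4p$ sensors retains 99% of the optimal exponents everywhere.

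The lower bound uses networks in which every sensor is indispensable. For each of several operating points there is a noise source that corrupts all measurements except the one designed for that point. The upper bound rests on a Helly-type lemma for monotone set functions. It needs no submodularity, which fails for these criteria [1].

We derive three further results.

1. For the uncertain means of [1], one set serves all uncertainty levels with the same leading term, provided that its uncertainty ellipsoids are shrunk by the factor $\sqrt{1-\varepsilon}$.
2. With at least $p$ and fewer than $2p$ sensors, the best fraction of the exponents that can be guaranteed is exactly $1/\kappa$. The Bhattacharyya criterion attains it, whereas the KL criterion can fall to $1/\kappa^2$.
3. The main bounds have counterparts for a single reading. In particular, for every $\kappa>1$ there are arbitrarily large networks in which no proper subset reaches the whole envelope.

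**Review of existing work.** Selection methods for Gaussian detection typically optimize one scalar distance [1]–[3], following the approach surveyed by Kailath [4]. Comparison at all operating points at once goes back to Blackwell [5]. Anderson and Bahadur [6] showed that the best linear statistic changes with the operating point when the covariances differ. Their statistics are the building blocks of our examples.

For several submodular objectives, Krause et al. [7] use extra sensors to match the best max-min value. Our benchmark is stronger, since it chooses a new selection for each objective. Approximate Pareto sets [8] and regret-minimizing families [9] use this stronger benchmark and keep a list of solutions. Keeping one optimal selection for each point of a grid gives, in our problem, a bound polynomial in $1/\varepsilon$. The logarithmic bound arises because the readings of several selections can be fused. We know of no earlier lower bound on $q$, and of no earlier logarithmic upper bound.

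The constant $\lambda$ comes from Zolotarev's problem [10], [11]. The functions that we approximate are Markov functions. Their rational approximants of degree $d$ converge at the rate $e^{-\lambda d}$ with prescribed poles, and at the rate $e^{-2\lambda d}$ with free poles [12], [13]. Lemma 5 is a version of the first fact, and our simpler network gives the second rate. The main theorem shows that sensor selection is governed by the slower rate. The proof of Lemma 4 is in the spirit of Scarf's lemma [14]. The orthogonal families in Lemma 3 are a real variant of Clark's bases [15].

**Paper organization.** Section II sets up the model and states the main theorem. Sections III and IV prove its lower and upper bounds. Section V treats uncertain means. Section VI draws consequences for selection criteria and for ROC curves, and Section VII concludes. Two proofs are deferred to the Appendix.

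## II. Problem model: Formulation of the universal selection problem

### A. Problem model

Under hypothesis $H_i$, the vector of $n$ readings has law $\mathcal N(m_i,S_i)$ with $S_i\succ0$, for $i=0,1$. We assume throughout that
$$
\kappa^{-1}S_0\preceq S_1\preceq\kappa S_0 \tag{1}
$$
for some $\kappa>1$. This does not restrict the condition number of either matrix. Write $m=m_1-m_0$ and $\Sigma(s)=sS_0+(1-s)S_1$. A *selection* is a set of $p$ sensors. Logarithms are natural unless a base is shown.

For a set $U$ of sensors whose readings have densities $\pi_0,\pi_1$, let
$$
f_U(s)=-\log\int\pi_1^{s}\pi_0^{1-s},\qquad 0\le s\le1,
$$
and let $f_\emptyset=0$. This is the function $f_{\rm C}$ of [1]. Let $y_1,y_2,\ldots\in[1/\kappa,\kappa]$ be the generalized eigenvalues of the principal submatrices of $S_1$ and $S_0$ indexed by $U$. The usual Gaussian formula can be written as
$$
f_U(s)=\tfrac12s(1-s)\,G_U(s),\qquad G_U=M_U+V_U, \tag{2}
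$$
$$
M_U(s)=m_U^\top\big(\Sigma(s)_U\big)^{-1}m_U,\qquad
V_U(s)=\sum_k\int_1^{y_k}\frac{(y-1)\,dy}{y\,(s+(1-s)y)}.
$$
Indeed, $s(1-s)$ times the $k$th integral equals $\log(s+(1-s)y_k)-(1-s)\log y_k$. The Chernoff distance is $\max_sf_U(s)$, the Bhattacharyya distance is $f_U(1/2)$, and the KL distance $D_{\rm KL}(\pi_1\|\pi_0)$ is $G_U(1)/2$.

**Basic properties.** Let $\mathcal M$ be the cone of functions
$$
G(s)=\int\frac{d\mu(y)}{s+(1-s)y},\qquad 0\le s\le1,
$$
where $\mu$ is a finite nonnegative measure on $[1/\kappa,\kappa]$. Every nonzero member of $\mathcal M$ is strictly positive. By *noise* we mean a centered Gaussian variable that is independent of everything else and has the same variance under both hypotheses.

(P1) *The functions $M_U$ and $V_U$ belong to $\mathcal M$, and so does $V_U-V_T$ when $T\subseteq U$.* For $M_U$, diagonalize the two covariances simultaneously. The measure of $V_U$ has density $n_U(y)|y-1|/y$. Here $n_U(y)$ counts the eigenvalues above $y$ if $y>1$, and those below $y$ if $y<1$. By eigenvalue interlacing, $n_T\le n_U$.

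(P2) *Appending noise leaves $M$ unchanged, and applying a linear map cannot increase it. Both operations preserve (1).* The claims about $M$ follow from
$$
M(s)=\sup_e\big(2e^\top m-e^\top\Sigma(s)e\big), \tag{3}
$$
which also defines $M$ for singular covariances. Together with (P1), this shows that $M_U$, $V_U$ and $G_U$ are nondecreasing in $U$.

(P3) *Let $\chi(s)=\dfrac{s+(1-s)\kappa}{s+(1-s)/\kappa}$, which decreases from $\kappa^2$ to $1$. If $1/R\le\chi(s)/\chi(s_0)\le R$, there is $c>0$ such that*
$$
c\,G(s_0)\le G(s)\le Rc\,G(s_0)\qquad\text{for all }G\in\mathcal M.
$$
To see this, note that $(s_0+(1-s_0)y)/(s+(1-s)y)$ is monotone in $y$. Its values at $y=\kappa$ and $y=1/\kappa$ have ratio $\chi(s_0)/\chi(s)$.

### B. Formulation of the universal selection problem

**Optimality criterion.** A set $U$ is *$\varepsilon$-universal* if
$$
f_U(s)\ge(1-\varepsilon)f_T(s)\qquad\text{for every selection }T\text{ and every }s\in[0,1]. \tag{4}
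$$
For repeated independent readings, the best miss exponent at false alarm exponent $a>0$ is
$$
\sup_{0<s\le1}\frac{f_U(s)-(1-s)a}{s}
$$
(see [16], [17]). Thus, whenever some selection achieves the exponents $(a,b)$, an $\varepsilon$-universal set achieves $(1-\varepsilon)(a,b)$. Section VI-B gives the meaning of (4) for one reading.

Let $q(p,\kappa,\varepsilon)$ be the supremum, over all $n\ge p$ and all networks satisfying (1), of the smallest size of an $\varepsilon$-universal set.

**Main result.** With $K(r)=\int_0^{\pi/2}(1-r^2\sin^2t)^{-1/2}dt$, define
$$
\lambda=\lambda(\kappa)=\frac{\pi K(1/\kappa)}{K\big(\sqrt{1-\kappa^{-2}}\big)}. \tag{5}
$$
Standard bounds [18, Eq. 19.9.5] give $\frac2{\pi^2}\log\kappa<1/\lambda<\frac2{\pi^2}\log(4\kappa)$.

**Theorem 1.** *Let $p\ge1$, $\kappa>1$ and $0<\varepsilon<1$.*

*(a) We have*
$$
p\left\lceil\frac{\log(1/\varepsilon)}{2\lambda}\right\rceil\le q(p,\kappa,\varepsilon)\le p\left\lceil\frac{\log(8/\varepsilon)}{\lambda}\right\rceil .
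$$

*(b) If $D\ge1$ is an integer and $\varepsilon<\dfrac{e^{-2\lambda(D-1)}}{1024\,\kappa^3D^4}$, then $q(p,\kappa,\varepsilon)\ge p(2D-1)$.*

*(c) For fixed $\kappa$ and $\varepsilon\to0$, uniformly in $p$,*
$$
q(p,\kappa,\varepsilon)/p=\lambda^{-1}\log(1/\varepsilon)+O(\log\log(1/\varepsilon)).
$$

Part (a) gives $q=\Theta(p\log\kappa\log(1/\varepsilon))$ for $\kappa\ge2$ and $\varepsilon\le1/2$, with absolute constants. Part (c) follows from (a) and (b). Put $L=\log(1/\varepsilon)$ and
$$
D=\left\lfloor\frac{L-\log(1024\kappa^3)-4\log(L/(2\lambda))}{2\lambda}\right\rfloor .
$$
For large $L$ we have $1\le D\le L/(2\lambda)$, so the hypothesis of (b) holds.

**Zolotarev's bound.** We use one result from approximation theory. Let $I=[\kappa^{-1/2},\kappa^{1/2}]$ and
$$
\rho_d=\min_{u_1,\dots,u_d\in I}\ \max_{u\in I}\ \prod_{k=1}^d\frac{|u-u_k|}{u+u_k},\qquad\rho_0=1 .
$$
Then $\rho_d^2$ is the $d$th Zolotarev number of the pair $(-I,I)$ (see [11]). By [10, Eq. (3.1) and Corollary 3.2],
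$$
e^{-\lambda d}\le\rho_d\le2e^{-\lambda d}. \tag{6}
$$

## III. Universal selection: The lower bounds

**Methodology and structure.** We look for scalar measurements $X_1,\dots,X_N$ such that each one, at its own operating point, is better than all the others combined. Subsection III-A turns such measurements into a network. Subsection III-B describes a hidden source and its optimal linear statistics. Subsection III-C builds the measurements from this source.

### A. From measurements to networks

Write $M_j$ for the function (3) of $X_j$, and $M_{-j}$ for that of $(X_l)_{l\ne j}$.

**Lemma 2.** *Let $X_1,\dots,X_N$ be jointly Gaussian under both hypotheses, with positive variances and with possibly singular covariances satisfying (1). Suppose that for each $j$ there is $s_j\in(0,1)$ with*
$$
M_{-j}(s_j)<(1-\varepsilon)M_j(s_j). \tag{7}
$$
*Then there is a network of $Np$ sensors, satisfying (1), in which no proper subset is $\varepsilon$-universal.*

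*Proof.* Add a small noise to each $X_j$. This makes the covariances positive definite, does not increase $M_{-j}$, and changes $M_j$ continuously. Hence (7) persists.

Take unit-variance noises $W_{j,r}$ and a number $\tau>0$. Let the group $T_j$ consist of the $p$ sensors
$$
W_{j,1},\ \dots,\ W_{j,p-1},\qquad X_j+\tau\sum_{r<p}W_{j,r}.
$$
The network is an invertible linear image of $(X,W)$. It therefore has positive definite covariances satisfying (1). Also $M_{T_j}=M_j$.

Suppose that $U$ omits a sensor of $T_j$. Its readings are then linear functions of $(X_l)_{l\ne j}$, of $X_j+\tau W$ for one unit-variance noise $W$, and of further noise. By (P2) and the Schur complement formula, $M_U(s_j)\le M_{-j}(s_j)+O(\tau^{-2})$. Fix $\tau$ so large that $M_U(s_j)<(1-\varepsilon)M_{T_j}(s_j)$ for all such pairs $U,j$.

Finally, multiply $m$ by $\Lambda$. This multiplies every $M_U$ by $\Lambda^2$ and leaves every $V_U$ unchanged. So there is $c>0$ such that, for all large $\Lambda$,
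$$
(1-\varepsilon)f_{T_j}(s_j)-f_U(s_j)\ge c\Lambda^2\qquad\text{whenever }T_j\not\subseteq U. \tag{8}
$$
Every proper subset omits a sensor of some group, and so violates (4). ∎

### B. The hidden source and its templates

Fix $D\ge1$, and put
$$
\Gamma=e^{\lambda(D-1)},\qquad\delta=\frac1{4\kappa D^2}.
$$
Choose $u_1,\dots,u_D\in I$ to maximize $\prod_{k<r}|u_k-u_r|/(u_k+u_r)$. These points are distinct. Define
$$
\gamma_k=\prod_{r\ne k}\frac{u_r+u_k}{u_r-u_k},\qquad C_{kr}=\frac{\gamma_k\gamma_r}{u_k+u_r}.
$$
Each $u_k$ is optimal when the other points are held fixed. Hence $1/|\gamma_k|\ge\rho_{D-1}$, and (6) gives
$$
|\gamma_k|\le\Gamma. \tag{9}
$$
The matrix $C$ is positive definite, because it is the Gram matrix of the linearly independent functions $\gamma_ke^{-u_kt}$ in $L^2(0,\infty)$.

The hidden source is a vector $Z\in\mathbb R^D$ with
$$
H_0:\ Z\sim\mathcal N\big(0,\operatorname{diag}(1/u_k)\big),\qquad H_1:\ Z\sim\mathcal N\big(\mathbf 1,\operatorname{diag}(u_k)\big).
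$$
It satisfies (1). In the rest of this section, $\Sigma(s)$ refers to $Z$.

The function $\omega(\zeta)=2\sum_k\arctan(\zeta/u_k)$ increases from $0$ to $D\pi$ on $(0,\infty)$. For $j=1,\dots,2D-1$, define $\zeta_j$ by $\omega(\zeta_j)=j\pi/2$, and put
$$
s_j=\frac{\zeta_j^2}{1+\zeta_j^2},\qquad w_j=\Sigma(s_j)^{-1}\mathbf 1,\qquad g_j=\mathbf 1^\top w_j=w_j^\top\Sigma(s_j)w_j .
$$
The template $w_j$ attains the supremum in (3) for $Z$ at $s_j$, with value $g_j$. Define also
$$
h_j=w_j^\top Cw_j,\qquad r_{jl}=\frac{w_j^\top Cw_l}{\sqrt{h_jh_l}},\qquad c_j=\frac{Cw_j}{\sqrt{h_j}},\qquad\theta_j=c_j^\top\Sigma(s_j)^{-1}c_j .
$$
Thus $(c_l^\top w_j)^2=h_jr_{jl}^2$. The next lemma, proved in Appendix A, says that the templates form two $C$-orthogonal families.

**Lemma 3.** *The following statements hold.*

1. *If $j\ne l$ have the same parity, then $r_{jl}=0$.*
2. *The sum $\sum_{l\ne j}r_{jl}^2$ equals $1$ for even $j$, and is at most $1-2\delta$ for odd $j$.*
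3. *For all $j$, $h_j\ge g_j/4$ and $\theta_j\le\kappa\Gamma^2$. For odd $j$, also $\theta_j\le\Gamma^2h_j/g_j$.*

We will add noise to $Z$ along the directions $c_j$. If $\xi$ is a noise of variance $v$, the Sherman-Morrison formula shows that the value of $M(s_j)$ for $Z+c_j\xi$ is
$$
\mathbf 1^\top\big(\Sigma(s_j)+v\,c_jc_j^\top\big)^{-1}\mathbf 1=g_j-\frac{v\,h_j}{1+v\,\theta_j}. \tag{10}
$$

### C. The two networks

*1) One family: the lower bound in Theorem 1(a).* Take the $D$ measurements $X_j=w_j^\top Z$ with $j$ odd. Then $M_j(s_j)=g_j$.

For odd $l\ne j$ we have $c_j^\top w_l=0$. Hence $X_l=w_l^\top(Z+c_j\xi)$, whatever the variance $v$ of $\xi$. Apply (P2), let $v\to\infty$ in (10), and use Lemma 3:
$$
M_{-j}(s_j)\le g_j-h_j/\theta_j\le(1-\Gamma^{-2})\,M_j(s_j).
$$
For $D=\lceil\log(1/\varepsilon)/(2\lambda)\rceil$ we have $\varepsilon<\Gamma^{-2}$. Lemma 2 then gives $q\ge pD$. ∎

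*2) Both families: Theorem 1(b).* The odd templates already span $\mathbb R^D$, so noiseless measurements along the even templates would be redundant. We make all $2D-1$ measurements necessary by shielding each from a noise that corrupts the others.

Put $b_l=1$ for odd $l$, put $b_l=1+\delta$ for even $l$, and let $\sigma^2=\delta/(8\kappa\Gamma^2)$. Let $\xi_l$ be noises of variance $\sigma^2b_l$, and define
$$
X_j=w_j^\top\Big(Z+\sum_{l\ne j}c_l\xi_l\Big),\qquad j=1,\dots,2D-1 .
$$
Parts 1 and 2 of Lemma 3 give
$$
\sum_{l\ne j}b_lr_{jl}^2\le b_j-\delta .
$$
Indeed, for even $j$ both sides equal $1$. For odd $j$ the left side is at most $(1+\delta)(1-2\delta)\le1-\delta$.

The noise in $X_j$ therefore has variance at most $\sigma^2h_j(b_j-\delta)$. Since $g^2/(g+t)\ge g-t$,
$$
g_j\ge M_j(s_j)\ge g_j-\sigma^2h_j(b_j-\delta). \tag{11}
$$

Every $X_l$ with $l\ne j$ is a linear function of $Z+c_j\xi_j$ and of the noises other than $\xi_j$. Also $b_j\le2$, so $\sigma^2b_j\theta_j\le\delta/4$. By (P2) and (10),
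$$
M_{-j}(s_j)\le g_j-\frac{\sigma^2h_jb_j}{1+\delta/4}\le g_j-\sigma^2h_j\Big(b_j-\frac\delta2\Big). \tag{12}
$$
Subtracting (12) from (11) and using $h_j\ge g_j/4$, we obtain
$$
\frac{M_j(s_j)-M_{-j}(s_j)}{M_j(s_j)}\ge\frac{\sigma^2\delta}{8}=\frac{e^{-2\lambda(D-1)}}{1024\,\kappa^3D^4}>\varepsilon .
$$
Lemma 2 now gives $q\ge p(2D-1)$. ∎

## IV. Universal selection: The upper bound

We first show that a union of $d$ selections suffices when all performance curves lie close to a $d$-dimensional linear space. We then find such a space.

### A. A union of $d$ selections

**Lemma 4.** *Let $\mathcal J$ be a nonempty finite set. For each nonempty $J\subseteq\mathcal J$, let $F_J:[0,1]\to(0,\infty)$ be continuous, with $F_J\le F_{J'}$ whenever $J\subseteq J'$. Let $\mathcal F$ be a $d$-dimensional space of continuous functions on $[0,1]$, and let $0\le\eta<1$. Suppose that for each $J$ there is $P_J\in\mathcal F$ with $|P_J-F_J|\le\eta F_J$. Then some $J$ with $|J|\le d$ satisfies*
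$$
F_J(s)\ge\frac{1-\eta}{1+\eta}\,\max_{j\in\mathcal J}F_{\{j\}}(s)\qquad\text{for all }s\in[0,1].
$$

*Proof.* Let $\mathcal C$ be the convex hull of the functions $P_J/P_J(0)$. It is a polytope of dimension at most $d-1$, and its members have a common positive lower bound. Fix $t>1$. Triangulate $\mathcal C$ so finely that any two functions $x,x'$ in one simplex satisfy $x\le t\,x'$ pointwise.

For each vertex $v$, choose a pair $(j_v,s_v)$ that maximizes $F_{\{j\}}(s)/v(s)$ over $\mathcal J\times[0,1]$. For each simplex $\Delta$ of the triangulation, of any dimension, put
$$
J(\Delta)=\{j_v: v\text{ is a vertex of }\Delta\}.
$$
Then $|J(\Delta)|\le d$.

Define $\Psi:\mathcal C\to\mathcal F$ by sending the barycenter of each $\Delta$ to $P_{J(\Delta)}$ and extending affinely over the barycentric subdivision. Dividing $\Psi(x)$ by its value at $s=0$ gives a continuous map of $\mathcal C$ into itself. By Brouwer's theorem, there are $x\in\mathcal C$ and $c>0$ with $\Psi(x)=cx$.

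The point $x$ is a convex combination of the barycenters of a chain $\{v\}=\Delta_0\subset\dots\subset\Delta_r$. Put $J=J(\Delta_r)$. Then $cx$ is a convex combination of the functions $P_{J(\Delta_k)}$, and $\{j_v\}\subseteq J(\Delta_k)\subseteq J$ for every $k$. Monotonicity gives
$$
(1-\eta)F_{\{j_v\}}\le cx\le(1+\eta)F_J . \tag{13}
$$
Both $x$ and $v$ lie in $\Delta_r$. Hence, for every $j$ and $s$,
$$
\frac{F_{\{j\}}(s)}{x(s)}\le t\,\frac{F_{\{j\}}(s)}{v(s)}\le t\,\frac{F_{\{j_v\}}(s_v)}{v(s_v)}\le t^2\,\frac{F_{\{j_v\}}(s_v)}{x(s_v)}\le\frac{t^2c}{1-\eta}.
$$
With the second inequality of (13), this yields $F_{\{j\}}\le t^2\frac{1+\eta}{1-\eta}F_J$. There are finitely many sets $J$, so one of them works along a sequence $t\downarrow1$. ∎

### B. An approximating space of dimension $d$

**Lemma 5.** *For each $d\ge1$ there is a $d$-dimensional space $\mathcal F$ of continuous functions on $[0,1]$ such that every $G\in\mathcal M$ has some $P\in\mathcal F$ with $|P-G|\le2\rho_dG$.*

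*Proof.* Let $u_1,\dots,u_d$ attain $\rho_d$. Define polynomials $A,B$ of degree $d$ by
$$
A(t)=\prod_k(u_k^2-t),\qquad B(z^2)=\tfrac12\prod_k(u_k-z)^2+\tfrac12\prod_k(u_k+z)^2 .
$$
Taking $z$ imaginary shows that $|B(t)|\le A(t)$ for $t\le0$. Taking $z=\sqrt y\in I$ shows that $B(y)>0$ and $|A(y)|\le2\rho_dB(y)$ for $y\in[1/\kappa,\kappa]$.

For $s<1$ put $t=-s/(1-s)$, so that $s+(1-s)y=(1-s)(y-t)$. The function
$$
P_y(s)=\frac1{s+(1-s)y}\left(1-\frac{A(y)B(t)}{B(y)A(t)}\right)
$$
approximates $1/(s+(1-s)y)$ with relative error at most $2\rho_d$.

The polynomial $A(t)-B(t)A(y)/B(y)$ vanishes at $t=y$. So $P_y$ is a polynomial in $t$ of degree less than $d$, divided by $(1-s)A(t)$. Multiplying numerator and denominator by $(1-s)^{d-1}$ shows that $P_y$ lies in
$$
\mathcal F=\left\{\frac{R(s)}{\prod_k\big(s+(1-s)u_k^2\big)}:\ R\text{ a polynomial},\ \deg R<d\right\}.
$$
The error bound extends to $s=1$ by continuity. The coefficients of $P_y$ are continuous in $y$, so we may take $P=\int P_y\,d\mu(y)$, where $\mu$ is the measure of $G$. ∎

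### C. Size of the universal set

Let $d=\lceil\log(8/\varepsilon)/\lambda\rceil$ and $\eta=2\rho_d$. By (6), $\eta\le\varepsilon/2$, so $(1-\eta)/(1+\eta)\ge1-\varepsilon$.

Let $\mathcal J$ be the family of selections $T$ with $G_T\not\equiv0$. If it is empty, there is nothing to prove. Otherwise, for $J\subseteq\mathcal J$, let $F_J=G_U$, where $U$ is the union of the selections in $J$. By (P1), (P2) and Lemma 5, the hypotheses of Lemma 4 hold. We obtain a union of at most $d$ selections that satisfies (4). This completes the proof of Theorem 1. ∎

The same argument applies with $M_U$ in place of $G_U$.

## V. Universal selection: The case with uncertainties

In [1], each mean is known only to lie in an ellipsoid
$$
(m_i-\widehat m_i)^\top S_i^{-1}(m_i-\widehat m_i)\le1/k_i,\qquad k_i\in(0,\infty],
$$
where $k_i$ is proportional to the amount of training data. Let $f_U(s;k_0,k_1)$ be the minimum of $f_U(s)$ over the two ellipsoids. One set serves all $k_0,k_1$ if it is given $1/(1-\varepsilon)$ times as much training data.

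**Theorem 6.** *Under (1), for $0<\varepsilon<1$, there is a set $U$ of at most $p\lceil\log(8/\varepsilon)/\lambda\rceil+2p\lceil\log_2\kappa\rceil$ sensors such that*
$$
f_U\Big(s;\frac{k_0}{1-\varepsilon},\frac{k_1}{1-\varepsilon}\Big)\ge(1-\varepsilon)\,f_T(s;k_0,k_1)
$$
*for every selection $T$, every $s\in[0,1]$ and all $k_0,k_1\in(0,\infty]$.*

The case $k_0=k_1=\infty$ is (4). So, for fixed $\kappa$ and $\varepsilon\to0$, the leading term is optimal. We first handle the term $V_U$, which does not depend on the means.

**Lemma 7.** *Some union $U$ of at most $2\lceil\log_2\kappa\rceil$ selections satisfies $V_U\ge V_T$ on $[0,1]$ for every selection $T$.*

*Proof.* Fix $s_0$, and let $T_0$ maximize $V_T(s_0)$. Put
$$
A_T=V_{T_0\cup T}-V_{T_0},\qquad B_T=V_{T_0\cup T}-V_T .
$$
Both functions lie in $\mathcal M$ by (P1), and $B_T(s_0)\ge A_T(s_0)$. Let $T_1$ maximize $A_T(s_0)$. If $1/2\le\chi(s)/\chi(s_0)\le2$, then (P3) gives
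$$
V_T(s)-V_{T_0}(s)=A_T(s)-B_T(s)\le2cA_T(s_0)-cB_T(s_0)\le cA_{T_1}(s_0)\le A_{T_1}(s).
$$
Thus $V_T(s)\le V_{T_0\cup T_1}(s)$ for these $s$. The range of $\chi$ is $[1,\kappa^2]$, so $\lceil\log_2\kappa\rceil$ choices of $s_0$ cover $[0,1]$. ∎

*Proof of Theorem 6.* Compute $M_U$ from $\widehat m=\widehat m_1-\widehat m_0$. Section IV-C and Lemma 7 give a set $U$ of the stated size with $M_U\ge(1-\varepsilon)M_T$ and $V_U\ge V_T$ for every selection $T$. It remains to compare the worst-case mean terms.

Let $e$ be supported on $T$, with $e^\top\widehat m>0$. We claim that some $\tilde e$ supported on $U$ satisfies
$$
\tilde e^\top\widehat m=\sqrt{1-\varepsilon}\;e^\top\widehat m,\qquad\tilde e^\top S_i\tilde e\le e^\top S_ie\quad(i=0,1). \tag{14}
$$
Consider the pairs $(t_0,t_1)$ such that $t_i\ge\tilde e^\top S_i\tilde e$, $i=0,1$, for some $\tilde e$ supported on $U$ that satisfies the equality in (14). They form a nonempty closed convex set, which is closed under increasing either coordinate.

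If this set did not contain $(e^\top S_0e,e^\top S_1e)$, a strictly separating line would give $s\in[0,1]$ with
$$
e^\top\Sigma(s)e<\frac{(1-\varepsilon)(e^\top\widehat m)^2}{M_U(s)}\le\frac{(e^\top\widehat m)^2}{M_T(s)}.
$$
This contradicts the Cauchy-Schwarz inequality, and the claim follows.

By the minimax theorem for a bilinear function on compact convex sets, the square root of the worst-case mean term of $T$ equals
$$
\max\Big\{e^\top\widehat m-\sum_{i=0,1}\sqrt{e^\top S_ie/k_i}\ :\ e\text{ supported on }T,\ e^\top\Sigma(s)e\le1\Big\}.
$$
If this value is zero, there is nothing to prove. Otherwise, apply (14) to a maximizer $e$. The vector $\tilde e$ is feasible in the corresponding problem for $U$ with parameters $k_i/(1-\varepsilon)$. Its value there is at least $\sqrt{1-\varepsilon}$ times the value for $T$. Squaring and using (2) completes the proof. ∎

The growth of $q$ with $1/\varepsilon$ needs both unequal means and unequal covariances. If $m=0$, Lemma 7 gives a bound independent of $\varepsilon$. If $S_0=S_1$, every $G_T$ is constant and one selection suffices.

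## VI. Testing the optimization criteria in the worst case

### A. Selection without extra sensors

**Theorem 8.** *Under (1), a selection that maximizes the Bhattacharyya distance is $(1-1/\kappa)$-universal. If $0<\varepsilon<1-1/\kappa$, then $q(p,\kappa,\varepsilon)\ge2p$. A selection that maximizes the KL distance is $(1-1/\kappa^2)$-universal, and this cannot be improved for $p=1$.*

*Proof.* By (P3), a selection that maximizes $G_T(s_0)$ retains at least a fraction $1/R$ of the optimum at $s$ whenever $1/R\le\chi(s)/\chi(s_0)\le R$. Since $\chi(1/2)=\kappa$ and $\chi(1)=1$, both guarantees follow.

For the examples, take independent $X_1,X_2$ with unit variances under $H_0$, and with variances $\kappa$ and $1/\kappa$ under $H_1$. Let their mean shifts be $\sqrt t$ and $1$. Then $M_2(s)/M_1(s)=\chi(s)/t$.

If $t=\kappa$, this ratio runs from $\kappa$ to $1/\kappa$. Hence (7) holds for every $\varepsilon<1-1/\kappa$, and Lemma 2 gives $q\ge2p$.

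Now let $p=1$, take $t$ slightly above $1$, and multiply both shifts by a large constant. The KL criterion selects $X_1$. As the constant grows, $G_{\{1\}}(0)/G_{\{2\}}(0)$ tends to $t/\kappa^2$. By continuity in $s$, no fraction larger than $1/\kappa^2$ can be guaranteed. ∎

### B. The ROC for a single reading

Say that $U$ *attains* $(\alpha,\beta)$ if some test based on one reading of $U$ has false alarm probability at most $\alpha$ and miss probability at most $\beta$. The following theorem is proved in Appendix B.

**Theorem 9.** *Assume (1).*

*(a) Let $U$ be $\varepsilon$-universal. If some selection attains $(\alpha,\beta)$ with $0<\alpha,\beta<1/2$, then $U$ attains $(\psi(\alpha),\psi(\beta))$, where*
$$
\log\frac1{\psi(\alpha)}=(1-\varepsilon)\left(\log\frac1{2\alpha}-\sqrt{2\kappa\log\frac1{2\alpha}}\right).
$$

*(b) In the networks of Lemma 2 with $\Lambda$ large enough, the following holds for every proper subset $U$. Some pair $(\alpha,\beta)\in(0,1)^2$ is attained by a selection, while $U$ does not attain $(\alpha^{1-\varepsilon},\beta^{1-\varepsilon})$.*

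In (a), $\psi(\alpha)=\alpha^{1-\varepsilon-o(1)}$ as $\alpha\to0$, uniformly in $n$ and $p$.

Part (b) applies to the first network of Section III-C for any $D$ and any $\kappa>1$, with $\varepsilon<\Gamma^{-2}$. That network has $n=Dp$ sensors. The ROC of each of its proper subsets falls below the Neyman-Pearson envelope somewhere.

## VII. Conclusions

For Gaussian hypotheses whose covariances are within a fixed factor $\kappa$, retaining a fraction $1-\varepsilon$ of the best $p$-sensor exponents at all operating points takes $(1+o(1))\,p\log(1/\varepsilon)/\lambda(\kappa)$ sensors in the worst case, as $\varepsilon\to0$. With only $p$ sensors, no criterion guarantees a fraction above $1/\kappa$.

Our examples use strong correlations and a high signal-to-noise ratio, so they do not conflict with the behavior on random instances reported in [1]. Two questions remain open. We do not know whether the $\log\log(1/\varepsilon)$ term in Theorem 1(c) is needed. Our upper bound also gives no efficient algorithm for finding a universal set.

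## Appendix

### A. Proof of Lemma 3

Define the vector $a(\zeta)$ by $a_k(\zeta)=2u_k\zeta/(u_k^2+\zeta^2)$. Then
$$
w_j=\frac{1+\zeta_j^2}{2\zeta_j}\,a(\zeta_j),\qquad\zeta\,\omega'(\zeta)=\sum_ka_k(\zeta). \tag{15}
$$
Consider the partial fraction expansion
$$
\Phi(z)=\prod_k\frac{u_k-z}{u_k+z}=(-1)^D+\sum_k\frac{2u_k\gamma_k}{u_k+z}. \tag{16}
$$
Since $\Phi(-\mathrm i\zeta)=e^{\mathrm i\omega}$ with $\omega=\omega(\zeta)$, we have
$$
\frac{\sin\omega}{\zeta}=\sum_k\frac{2u_k\gamma_k}{u_k^2+\zeta^2},\qquad\cos\omega=(-1)^D+\sum_k\frac{2u_k^2\gamma_k}{u_k^2+\zeta^2}. \tag{17}
$$
Since $\Phi(u_k)=0$, equation (16) also gives
$$
\sum_r\frac{2u_r\gamma_r}{(u_r+z)(u_r+u_k)}=\frac{\Phi(z)}{u_k-z}.
$$
Taking imaginary parts at $z=-\mathrm i\zeta$ and multiplying by $\gamma_k$, we obtain
$$
\big(Ca(\zeta)\big)_k=\gamma_k\,\frac{u_k\sin\omega-\zeta\cos\omega}{u_k^2+\zeta^2}. \tag{18}
$$

*Part 1.* Let $\tilde\zeta\ne\zeta$ and $\tilde\omega=\omega(\tilde\zeta)$. Multiply (18) by $a_k(\tilde\zeta)$, and use
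$$
\frac1{(u_k^2+\zeta^2)(u_k^2+\tilde\zeta^2)}=\frac1{\tilde\zeta^2-\zeta^2}\left(\frac1{u_k^2+\zeta^2}-\frac1{u_k^2+\tilde\zeta^2}\right).
$$
Summing over $k$ by means of (17) gives
$$
a(\tilde\zeta)^\top Ca(\zeta)=\frac{\zeta\cos\omega\sin\tilde\omega-\tilde\zeta\sin\omega\cos\tilde\omega}{\tilde\zeta^2-\zeta^2}. \tag{19}
$$
At two odd nodes both cosines vanish, and at two even nodes both sines vanish. This proves part 1.

Letting $\tilde\zeta\to\zeta$ in (19) gives $(\zeta\omega'-\sin\omega\cos\omega)/(2\zeta)$. Hence, at every node,
$$
a(\zeta_j)^\top Ca(\zeta_j)=\frac1{2\zeta_j}\sum_ka_k(\zeta_j). \tag{20}
$$

*Part 2.* The $D$ odd templates form a $C$-orthogonal basis. Parseval's identity gives the claim for even $j$.

Let $u=(u_1,\dots,u_D)^\top$. The equations $\Phi(u_k)=0$ say that $Cu=-\frac12(-1)^D\gamma$. Comparing the coefficients of $1/z$ at infinity in (16) gives $\sum_ku_k\gamma_k=-(-1)^D\sum_ku_k$. Together with (17), these yield
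$$
u^\top Cu=\tfrac12\sum_ku_k,\qquad|u^\top Ca(\zeta)|=\tfrac12|\sin\omega| .
$$
So $u$ and the $D-1$ even templates form a second $C$-orthogonal basis. For odd $j$, Parseval's identity and (20) give
$$
1-\sum_{l\ne j}r_{jl}^2=\frac{\zeta_j}{\big(\sum_ka_k(\zeta_j)\big)\big(\sum_ku_k\big)}\ge\frac1{2\big(\sum_ku_k^{-1}\big)\big(\sum_ku_k\big)}\ge\frac1{2\kappa D^2}=2\delta .
$$
Here we used $a_k(\zeta)\le2\zeta/u_k$ and $u_k\in I$.

*Part 3.* Write $\zeta=\zeta_j$ and $a=a(\zeta_j)$. By (15) and (20),
$$
\frac{h_j}{g_j}=\frac{1+\zeta^2}{4\zeta^2}\ge\frac14 .
$$
The matrix $\Sigma(s_j)^{-1}$ is diagonal, with diagonal $w_j$. Therefore
$$
\theta_j=(1+\zeta^2)\,\frac{\sum_ka_k\,(Ca)_k^2}{\sum_ka_k}\le(1+\zeta^2)\max_k(Ca)_k^2 .
$$
By (9), (18) and the Cauchy-Schwarz inequality, $(Ca)_k^2\le\Gamma^2/(u_k^2+\zeta^2)$. Since $u_k^2\ge1/\kappa$, this gives $\theta_j\le\kappa\Gamma^2$.

For odd $j$ the cosine in (18) vanishes, so
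$$
(Ca)_k^2\le\frac{\Gamma^2u_k^2}{(u_k^2+\zeta^2)^2}\le\frac{\Gamma^2}{4\zeta^2}.
$$
This gives $\theta_j\le\Gamma^2h_j/g_j$. ∎

### B. Proof of Theorem 9

We use the change of measure of Shannon, Gallager and Berlekamp [19], with a variance bound that does not depend on the dimension. For a set $U$ with densities $\pi_0,\pi_1$, let $Q_s$ have density proportional to $\pi_1^s\pi_0^{1-s}$, and put $E_i=D_{\rm KL}(Q_s\|\pi_i)$. From the definitions,
$$
(1-s)E_0+sE_1=f_U(s). \tag{21}
$$

**Lemma 10.** *Assume (1), and let $s\in(0,1)$.*

1. *If $(1-s)a+sb\le f_U(s)$, then $U$ attains $(e^{-a},e^{-b})$.*
2. *If $0\le\varphi\le1$ and $\int\varphi\,dQ_s\ge1/2$, then $\int\varphi\,\pi_i\ge\frac12\exp\big(-E_i-\sqrt{2\kappa E_i}\big)$ for $i=0,1$.*

*Proof.* Decide $H_1$ when $e^b\pi_1>e^a\pi_0$. The error probabilities $\alpha,\beta$ of this test satisfy
$$
e^a\alpha+e^b\beta=\int\min(e^a\pi_0,e^b\pi_1)\le e^{(1-s)a+sb-f_U(s)}\le1 .
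$$
This proves part 1.

For part 2, choose coordinates in which $\pi_i=\mathcal N(0,\mathrm{Id})$ and $Q_s=\mathcal N(z,\operatorname{diag}(v_k))$. The precision matrix of $Q_s$ is a convex combination of those of $\pi_0$ and $\pi_1$, so (1) gives $v_k\le\kappa$. For $\ell=\log(dQ_s/d\pi_i)$,
$$
\operatorname{Var}_{Q_s}\ell=\sum_k\Big(v_kz_k^2+\tfrac12(v_k-1)^2\Big)\le\kappa\sum_k\big(z_k^2+v_k-1-\log v_k\big)=2\kappa E_i .
$$
The inequality uses $v-1-\log v\ge(v-1)^2/(2\max(1,v))$.

Scale $\varphi$ down so that $\int\varphi\,dQ_s=1/2$. Jensen's inequality gives $\int\varphi\,\pi_i\ge\frac12\exp(-2\int\varphi\ell\,dQ_s)$. Finally,
$$
2\int\varphi\ell\,dQ_s=E_i+\int(2\varphi-1)(\ell-E_i)\,dQ_s\le E_i+\sqrt{2\kappa E_i}. \qquad ∎
$$

*Proof of Theorem 9(a).* Let a test on a selection $T$ attain $(\alpha,\beta)$, and let $\varphi$ be its probability of deciding $H_1$. Form $Q_s$ and $E_i$ for $T$. By continuity, some $s\in(0,1)$ has $\int\varphi\,dQ_s=1/2$.

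Put $L=\log(1/(2\alpha))$. Part 2 of Lemma 10 gives $L\le E_0+\sqrt{2\kappa E_0}$, and hence $E_0\ge L-\sqrt{2\kappa L}$. Applied to $1-\varphi$, it gives the same bound for $E_1$ with $\beta$ in place of $\alpha$. By (4), (21) and part 1 of the lemma, $U$ attains $(e^{-(1-\varepsilon)E_0},e^{-(1-\varepsilon)E_1})$. ∎

*Proof of Theorem 9(b).* Choose $j$ with $T_j\not\subseteq U$, and put $s=s_j$. Form $Q_s$ and $E_i$ for $U$, and define
$$
a=\frac{E_0+\sqrt{2\kappa E_0}+1}{1-\varepsilon},\qquad b=\frac{E_1+\sqrt{2\kappa E_1}+1}{1-\varepsilon}.
$$
Any test on $U$ makes one of its two decisions with $Q_s$-probability at least $1/2$. Since $1>\log2$, part 2 of Lemma 10 shows that $U$ does not attain $(e^{-(1-\varepsilon)a},e^{-(1-\varepsilon)b})$.

By (21) and concavity of the square root,
$$
(1-\varepsilon)\big((1-s)a+sb\big)\le f_U(s)+\sqrt{2\kappa f_U(s)}+1 .
$$
We have $f_U(s)=O(\Lambda^2)$. By (8), the right side is therefore at most $(1-\varepsilon)f_{T_j}(s)$ for large $\Lambda$. There are finitely many sets $U$, so one $\Lambda$ works for all of them. By part 1 of Lemma 10, $T_j$ attains $(\alpha,\beta)=(e^{-a},e^{-b})$. ∎

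## References

[1] D. Bajović, B. Sinopoli and J. Xavier, "Sensor selection for event detection in wireless sensor networks," arXiv:1011.4910, 2010.

[2] S. P. Chepuri and G. Leus, "Sparse sensing for distributed detection," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[3] M. Coutino, S. P. Chepuri and G. Leus, "Near-optimal sparse sensing for Gaussian detection with correlated observations," arXiv:1710.09676, 2017.

[4] T. Kailath, "The divergence and Bhattacharyya distance measures in signal selection," *IEEE Trans. Commun. Technol.*, vol. 15, 1967.

[5] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, 1953.

[6] T. W. Anderson and R. R. Bahadur, "Classification into two multivariate normal distributions with different covariance matrices," *Ann. Math. Statist.*, vol. 33, 1962.

[7] A. Krause, H. B. McMahan, C. Guestrin and A. Gupta, "Robust submodular observation selection," *J. Mach. Learn. Res.*, vol. 9, 2008.

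[8] C. H. Papadimitriou and M. Yannakakis, "On the approximability of trade-offs and optimal access of web sources," in *Proc. FOCS*, 2000.

[9] T. Soma and Y. Yoshida, "Regret ratio minimization in multi-objective submodular function maximization," in *Proc. AAAI*, 2017.

[10] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017. Numbering follows arXiv:1609.09494.

[11] T. W. Ng and C. Y. Tsang, "Chebyshev-Blaschke products: Solutions to certain approximation problems and differential equations," *J. Comput. Appl. Math.*, vol. 277, 2015.

[12] B. Beckermann and L. Reichel, "Error estimates and evaluation of matrix functions via the Faber transform," *SIAM J. Numer. Anal.*, vol. 47, 2009.

[13] B. Beckermann, J. Bisch and R. Luce, "On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices," arXiv:2106.05098, 2021.

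[14] H. E. Scarf, "The core of an N person game," *Econometrica*, vol. 35, 1967.

[15] D. N. Clark, "One dimensional perturbations of restricted shifts," *J. Analyse Math.*, vol. 25, 1972.

[16] W. Hoeffding, "Asymptotically optimal tests for multinomial distributions," *Ann. Math. Statist.*, vol. 36, 1965.

[17] R. E. Blahut, "Hypothesis testing and information theory," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[18] F. W. J. Olver, D. W. Lozier, R. F. Boisvert and C. W. Clark, Eds., *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.

[19] C. E. Shannon, R. G. Gallager and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels. I," *Information and Control*, vol. 10, 1967.
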